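# Nearly Optimal Scenario Approximations of Semidefinite Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Summary.** We study a chance constrained linear matrix inequality of size $m$, with $d$ random perturbations and violation probability $\varepsilon$. The question is how many scenarios, each amplified by a factor $s$, make *every* solution of the sampled constraints feasible. Nemirovski and Shapiro obtained a bound of order $m^2d\ln(sd)$. For $\varepsilon\le1/m$, under their assumptions and with amplification of the same order, we reduce it to $d\min\{m,d\}$, which is optimal up to logarithmic factors. If each scenario is used together with its negative, the optimal order is $d$. For such pairs of normal scenarios we treat every $\varepsilon$ and every $s\ge5$: order $d(m/\varepsilon)^{25/s^2}+m^{2+25/s^2}$ is sufficient, and order $d(m/\varepsilon)^{c/s^2}$ is necessary.

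**Key words:** Chance constraints, linear matrix inequalities, scenario approach, sample size, matrix concentration.

## 1 Introduction

Consider the feasible set of a chance constrained linear matrix inequality (LMI),

$$X_\varepsilon=\big\{x\in X:\ \mathrm{Prob}\{A_\xi(x)\preceq A_0(x)\}\ge1-\varepsilon\big\},\qquad A_\xi(x)=\sum_{i=1}^d\xi_iA_i(x).$$

Here $X\subset\mathbb R^n$, the $A_i(x)$ are symmetric $m\times m$ matrices, and $\xi$ has distribution $\mathbf P$. To approximate this set, draw independent vectors $\zeta^1,\dots,\zeta^N$ from a *pre-trial* distribution $\bar{\mathbf F}$, choose an *amplification* $s\ge1$, and form the scenarios $\eta^j=s\zeta^j$. They define the *plain* and the *reflected* approximations

$$\begin{aligned}X_N^+&=\{x\in X:\ A_{\eta^j}(x)\preceq A_0(x),\ j\le N\},\\ X_N^\pm&=\{x\in X:\ \pm A_{\eta^j}(x)\preceq A_0(x),\ j\le N\}.\end{aligned}$$

Fix $\varepsilon,\delta\in(0,1/2)$. We call an approximation *reliable* if it is contained in $X_\varepsilon$ with probability at least $1-\delta$.

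The amplification measures conservatism. Suppose that $\bar{\mathbf F}=\mathbf P$ is symmetric and that a given $x$ satisfies the chance constraint with $s\xi$ in place of $\xi$. By the union bound, $x$ lies in both approximations with probability at least $1-2N\varepsilon$. We therefore want reliability with both $N$ and $s$ small.

Recall that $\bar{\mathbf F}$ *majorizes* $\mathbf P$ if $\mathbb E_{\mathbf P}f\le\mathbb E_{\bar{\mathbf F}}f$ for all convex $f$. Throughout we assume the following.

> **A.** *The distribution $\bar{\mathbf F}$ is symmetric, has finite second moments and majorizes $\mathbf P$. There are $\widehat\theta\in(1/2,1)$, $a\in\mathbb R$ and $b>0$ such that every closed convex set $Q$ with $\bar{\mathbf F}(Q)\ge\widehat\theta$ satisfies $\bar{\mathbf F}(\mathbb R^d\setminus\gamma Q)\le e^{-a-b\gamma^2/2}$ for all $\gamma\ge1$.*

This is part of Assumption A.II of Nemirovski and Shapiro [14]. Under that assumption and a normalization A.I of the matrices, their Theorem 11 shows that $X_N^+$ is reliable with $s$ of order $\sqrt{\ln(1/\varepsilon)}$ and

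$$N=O\big(m^2d\ln(Csd)+\ln(1/\delta)\big).\tag{1}$$

Our results, for fixed $\delta$ and up to constant factors in $N$, are as follows. The lower bounds hold for normal distributions, in the ranges stated in Theorem 4.

| Approximation | Amplification | Sufficient $N$ | Necessary $N$ |
|---|---|---|---|
| plain, Theorem 2(i) | $C\sqrt{\ln(m/\varepsilon)}$ | $d\min\{m,d\}$ | $d\min\{m,d\}/(s^4\ln^2d)$ |
| reflected, Theorem 2(ii) | $C\sqrt{\ln(m/\varepsilon)}$ | $d$ | $d$ |
| reflected, normal $\bar{\mathbf F}$, Theorem 3 | any $s\ge5$ | $d(m/\varepsilon)^{25/s^2}+m^{2+25/s^2}$ | $d(m/\varepsilon)^{c/s^2}$ |

When $\varepsilon\le1/m$, the amplification in the first two rows has the same order as in [14]. The third row covers larger $\varepsilon$ as well, and it allows constant amplification.

*Example 1.* Let each entry of the matrix carry its own normal perturbation, so that $d$ is of order $m^2$. Bound (1) asks for about $m^4$ scenarios. For $\varepsilon\le1/m$, order $m^3$ suffices for the plain approximation and order $m^2$ for the reflected one. For fixed $\varepsilon$ and any $\gamma>0$, order $m^{2+\gamma}$ reflected scenarios suffice with an amplification that depends only on $\gamma$.

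Subsequent work has followed two lines. The first bounds the sample size in terms of $n$. Campi and Garatti [7] give the exact bound for feasibility of the optimizer, and Choi et al. [9] reduce its dependence on $\varepsilon$ by scaling, asymptotically as $\varepsilon\to0$. Chamanbaz et al. [8] treat the whole feasible set, by showing that strict LMIs have VC dimension $O(n\ln m)$. Such bounds can be combined with amplification and are preferable for small $n$. But $n$ may be of order $m^2d$, and then they improve (1) by at most a logarithm.

The second line replaces sampling by a deterministic bound on the matrix variance; see Ben-Tal and Nemirovski [3] and So [16]. This costs a factor $\sqrt{\ln(m/\varepsilon)}$ in conservatism. Theorem 2(ii) is a quick consequence of that approach. The new steps here are to extract a variance bound from one-sided constraints, to get below the factor $\sqrt{\ln m}$, and to prove the lower bounds. Bandeira, Boedihardjo and van Handel [2] remove $\sqrt{\ln m}$ for sufficiently noncommutative matrices. We cannot assume this, because $x$ is chosen after the sample is seen.

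Section 2 estimates the violation probability of a single LMI. Section 3 shows that one sample supplies the needed hypotheses for all LMIs at once, and proves the lower bounds. One technical proof is placed in the Appendix.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The vector $g$ is $N(0,I_d)$, the scalar $G$ is $N(0,1)$, and $\mathbb E_N\varphi(\zeta)=N^{-1}\sum_j\varphi(\zeta^j)$. Positive constants $C,c$ may change from line to line. They depend only on $\widehat\theta,a,b$, and are absolute when $\bar{\mathbf F}$ is normal.

## 2 The Analysis problem

A *pencil* is a linear map $A(z)=\sum_iz_iA_i$ into the symmetric $m\times m$ matrices. Put $\sigma(A)=\|\sum_iA_i^2\|^{1/2}$, and note that $\|A(z)\|\le\sigma(A)|z|$. We use the standard estimates [18]

$$\mathbb E\,\mathrm{tr}\,e^{\lambda A(g)}\le me^{\lambda^2\sigma(A)^2/2},\qquad\mathrm{Prob}\{\|A(g)\|\ge y\}\le2me^{-y^2/(2\sigma(A)^2)}.\tag{2}$$

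### 2.1 Majorization

Both $\bar{\mathbf F}$ and $\mathbf P$ are supported on the range of the covariance matrix of $\bar{\mathbf F}$; for $\mathbf P$, apply majorization to the distance from this subspace. After a linear change of variables, which does not increase $d$, we may and do assume that this covariance matrix is $I_d$.

**Lemma 1.** *For $\zeta\sim\bar{\mathbf F}$, every unit vector $v$ and all $y\ge0$, we have $\mathrm{Prob}\{|v^T\zeta|>Cy\}\le2e^{-y^2/2}$. Moreover, $N(0,C^2I_d)$ majorizes $\mathbf P$, and every pencil satisfies*

$$\mathrm{Prob}\big\{\|A(\xi)\|>C\sigma(A)\sqrt{\ln(m/\varepsilon)}\big\}\le\varepsilon.$$

**Proof.** By Chebyshev's inequality, the slab $\{z:|v^Tz|\le(1-\widehat\theta)^{-1/2}\}$ has measure at least $\widehat\theta$. Assumption A now gives the first claim. Van Handel [19, Theorem 1.1] proved that a centered vector with these tail bounds is majorized by an absolute constant times $Cg$, which gives the second. For the third, apply majorization to the convex function $\mathrm{tr}\,e^{\lambda A(z)}+\mathrm{tr}\,e^{-\lambda A(z)}$, use (2) and Markov's inequality, and optimize over $\lambda$. ∎

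In particular, a normal pre-trial distribution is available for every $\mathbf P$ covered by [14, Theorem 11].

### 2.2 Concentration

The concentration results of [14] start from the hypothesis that the LMI holds with substantial probability. The next theorem allows it to fail for every realization, provided that the subspace on which it fails has small average overlap with each fixed direction.

**Theorem 1.** *Let $\rho>0$, $\alpha\in(0,1)$ and $\sigma(A)\le\rho$. Suppose that a Borel family $\Pi(z)$ of orthogonal projectors satisfies*

$$\|A(z)(I-\Pi(z))\|\le\rho\ \text{ for all }z,\qquad\mathbb E\,\Pi(g)\preceq\alpha I.\tag{3}$$

*Then for every positive integer $t$,*

$$\mathrm{Prob}\{\|A(g)\|\ge2\rho\sqrt t\}\le m\big(2\alpha^{9/25}\big)^t.$$

**Proof.** We may take $\rho=1$. Write $g=t^{-1/2}(g_1+\dots+g_t)$ with independent standard normal $g_l$. The vector $z=g_1-g/\sqrt t$ is independent of $g$ and has covariance $(1-1/t)I_d$. Choose measurably a unit eigenvector $u$ of $A(g)$ with eigenvalue $\lambda$, where $|\lambda|=\|A(g)\|$. Put

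$$\theta=\mathbb E\big[u^T\Pi(g_1)u\mid g\big].$$

We first show that $|\lambda|\ge2\sqrt t$ forces $\theta\ge9/25$. Condition on $g$, and give random vectors the inner product $\langle v,w\rangle=\mathbb E[v^Tw\mid g]$. Let $v=(I-\Pi(g_1))u$, $v'=v-(1-\theta)u$ and $w=A(z)u$. Then

$$\langle v,v\rangle=\langle v,u\rangle=1-\theta,\quad\langle v',v'\rangle=\theta(1-\theta),\quad\langle w,u\rangle=0,\quad\langle w,w\rangle\le1.$$

Since $A(g_1)u=\lambda u/\sqrt t+w$, we have

$$\frac{\lambda}{\sqrt t}(1-\theta)=\langle A(g_1)v,u\rangle-\langle v',w\rangle.$$

By (3), $|A(g_1)v|\le|v|$. The right side is therefore at most $\sqrt{1-\theta}\,(1+\sqrt\theta)$ in absolute value. If $\theta<9/25$, this gives $|\lambda|/\sqrt t\le(1+\sqrt\theta)/\sqrt{1-\theta}<2$, as claimed.

Next let $H=\sum_l\Pi(g_l)$ and $\ell=\ln(1/\alpha)$. By exchangeability, $t\theta=\mathbb E[u^THu\mid g]\le\mathbb E[\|H\|\mid g]$. Jensen's inequality and $t$ applications of the Golden–Thompson inequality, as in [1], yield

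$$\mathbb Ee^{\ell t\theta}\le\mathbb E\,\mathrm{tr}\,e^{\ell H}\le m\big\|I+(e^\ell-1)\mathbb E\Pi(g)\big\|^t\le m2^t.$$

Markov's inequality for the event $\theta\ge9/25$ completes the proof. ∎

## 3 The Synthesis problem

### 3.1 Preprocessing

Let $x\in X_N^+$ and suppose that $A_0(x)\succeq0$. The latter is automatic if $x\in X_N^\pm$, or if $0$ lies in the convex hull of the sample. For $\tau>0$ put $B=(A_0(x)+\tau I)^{-1/2}$ and $A(z)=sBA_z(x)B$. This pencil satisfies

$$A(\zeta^j)\preceq I,\quad j\le N,\tag{4}$$

and, if $x\in X_N^\pm$,

$$\|A(\zeta^j)\|\le1,\quad j\le N.\tag{5}$$

It suffices to deduce from (4) or (5) that

$$\mathrm{Prob}\{\|A(\xi)\|>s\}\le\varepsilon.\tag{6}$$

Indeed, (6) gives $\mathrm{Prob}\{A_\xi(x)\preceq A_0(x)+\tau I\}\ge1-\varepsilon$, and we let $\tau\downarrow0$. We shall make this deduction for all pencils simultaneously. Thus neither A.I nor affine dependence on $x$ is needed.

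Let $\Sigma_N=\mathbb E_N\zeta\zeta^T$. By Lemma 1 and the covariance estimate for subgaussian vectors [20, Theorem 4.6.1], if $N\ge C(d+\ln(1/\delta))$, then with probability at least $1-\delta/4$,

$$0.99I\preceq\Sigma_N\preceq2I.\tag{7}$$

On this event, $0.99\sum_iA_i^2\preceq\mathbb E_NA(\zeta)^2$ for every pencil. Hence

$$\text{(5) and (7) imply }\ \sigma(A)\le1.02.\tag{8}$$

### 3.2 General pre-trial distributions

**Theorem 2.** *Let A hold and let $s\ge C\sqrt{\ln(m/\varepsilon)}$.*

(i) *If $N\ge C\min\{m,d\}\,(d+\ln(1/\delta))$, then $X_N^+$ is reliable.*

(ii) *If $N\ge C(d+\ln(1/\delta))$, then $X_N^\pm$ is reliable.*

Part (ii) follows from (8) and Lemma 1. In part (i) we cannot square the inequalities (4). We test them on suitable vectors instead, using the following lemma. Here $\mathrm{sgn}\,0=0$.

**Lemma 2.** *Let $\mathcal H$ consist of the constant $1$ and the functions $\mathrm{sgn}(v^Tz)\,\mathrm{sgn}(v'^Tz)$, where $v,v'\in\mathbb R^d$. There is $c_0=c_0(\widehat\theta,a,b)>0$ such that, for $N\ge C(d+\ln(1/\delta))$, the following hold with probability at least $1-\delta$.*

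(a) *The origin lies in the convex hull of the sample, and $\mathbb E_N|v^T\zeta|\ge c_0$ for every unit $v$.*

(b) *For every $h\in\mathcal H$, $\ |\mathbb E_Nh(\zeta)\zeta|\le\Delta:=C\sqrt{(d+\ln(1/\delta))/N}$.*

**Proof.** (a) Lemma 1, symmetry and the Paley–Zygmund inequality give $\mathrm{Prob}\{v^T\zeta\ge1/2\}\ge c$ for unit $v$. With probability at least $1-\delta/4$, the empirical measures of all half-spaces are within $C\sqrt{(d+\ln(1/\delta))/N}$ of their true measures, by the VC inequality [20, Section 8.3] and bounded differences. Thus, for every unit $v$, at least a fraction $c/2$ of the sample has $v^T\zeta^j\ge1/2$. Both claims follow.

(b) Replace $\zeta^j$ by $\epsilon_j\zeta^j$, with independent random signs $\epsilon_j$. This preserves the distribution of the sample. It also leaves $\Sigma_N$ and the values $h(\zeta^j)$ unchanged, since every $h\in\mathcal H$ is even. Condition on vectors $\zeta^j$ satisfying (7). Fix a unit vector $w$, put $p_j=w^T\zeta^j$, and let

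$$Z_w=\sup_{h\in\mathcal H}\Big|\sum_j\epsilon_jp_jh(\zeta^j)\Big|.$$

Each sign function is a difference of two half-space indicators. Hence, for any probability measure $\mu$, the $L_2(\mu)$ covering number of $\mathcal H$ at scale $\tau\le1$ is at most $(2/\tau)^{Cd}$ [20, Section 8.3]. Take $\mu$ with weights $p_j^2/|p|^2$. Dudley's entropy bound gives $\mathbb EZ_w\le C|p|\sqrt d$.

By bounded differences, $Z_w\le\mathbb EZ_w+|p|\sqrt{2u}$ with probability at least $1-e^{-u}$. Also $|p|^2\le2N$. Take $u=d\ln5+\ln(4/\delta)$ and a union bound over a $1/2$-net of at most $5^d$ vectors $w$. ∎

**Proof of Theorem 2(i).** Put $r=\min\{m,d\}$. We work on the event of Lemma 2, where the choice of $N$ ensures $\Delta\sqrt r\le c_0/2$.

Let $A$ satisfy (4), with $\sigma=\sigma(A)>0$. Take a unit top eigenvector $v$ of $\sum_iA_i^2$. The map $z\mapsto A(z)v$ has a singular value decomposition

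$$A(z)v=\sum_{k=1}^r\tau_k(v_k^Tz)u_k,\qquad\sum_k\tau_k^2=\sigma^2.$$

Define $y(z)=\sigma^{-1}\sum_k\tau_k\,\mathrm{sgn}(v_k^Tz)u_k$, so that $|y(z)|\le1$. Test the $j$th inequality in (4) on $v+y(\zeta^j)$, and average over $j$:

$$v^TA(\mathbb E_N\zeta)v+2\,\mathbb E_N\,y(\zeta)^TA(\zeta)v+\mathbb E_N\,y(\zeta)^TA(\zeta)y(\zeta)\le4.\tag{9}$$

The first term is at least $-\sigma\Delta$. The second equals $2\sigma^{-1}\sum_k\tau_k^2\,\mathbb E_N|v_k^T\zeta|\ge2c_0\sigma$.

For the third, let $w^{kl}=\mathbb E_N\,\mathrm{sgn}(v_k^T\zeta)\,\mathrm{sgn}(v_l^T\zeta)\,\zeta$, so that $|w^{kl}|\le\Delta$. By Cauchy–Schwarz, the absolute value of this term is

$$\sigma^{-2}\Big|\sum_{k,l,i}\tau_k\tau_lw_i^{kl}\,u_k^TA_iu_l\Big|\le\Delta\Big(\sum_{l,i}|A_iu_l|^2\Big)^{1/2}\le\Delta\sqrt r\,\sigma.$$

Thus (9) gives $\sigma\le4/c_0$, and Lemma 1 gives (6). ∎

### 3.3 The case of normal pre-trial distribution

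**Theorem 3.** *Let $\bar{\mathbf F}$ be a centered normal distribution that majorizes $\mathbf P$, and let $s\ge5$. Then $X_N^\pm$ is reliable whenever*

$$N\ge C\Big[\big(d+\ln(1/\delta)\big)(m/\varepsilon)^{25/s^2}+m^{2+25/s^2}\Big].\tag{10}$$

*If $s\ge2\sqrt{\ln(4m)}$, the last term can be omitted.*

We want to derive (3) from (5). Pencils have about $m^2d$ parameters, so a direct union bound over a net is too expensive. The next lemma, proved in the Appendix, replaces the product of the dimensions by their sum. Montanari and Zhou [13] earlier combined nets with a transportation inequality to study projections of a normal sample onto subspaces of fixed dimension. Here the dimension is unrestricted and the singular values are arbitrary.

**Lemma 3.** *Let $\bar{\mathbf F}=N(0,I_d)$, let $K\subset\mathbb R^M$ be nonempty and compact, and let $0<\nu\le1/2$, $u\ge1$. Outside an event of probability at most $e^{-u}$, if (7) holds, then every $T\in\mathbb R^{M\times d}$ with $\|T\|_F\le2$ satisfies*

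$$\mathbb E\,\mathrm{dist}^2(Tg,K)\le C\Big[\mathbb E_N\mathrm{dist}^2(T\zeta,K)+\nu^2+\frac{(d+M)\ln(1/\nu)+u}{N}\Big].$$

**Proposition 1.** *Let $\bar{\mathbf F}=N(0,I_d)$, $0<\alpha\le1/2$ and*

$$N\ge C\alpha^{-1}\big[(d+m^2)\ln(1/\alpha)+\ln(1/\delta)\big].$$

*With probability at least $1-\delta/2$, every pencil satisfying (5) meets the hypotheses of Theorem 1 with $\rho=1.02$.*

**Proof.** Let $\mathcal Y$ be the set of all $m\times m$ matrices of spectral norm at most $1$. For an $m\times m$ matrix $S$, put

$$K_S=\{YS:Y\in\mathcal Y\},\qquad D(S)^2=\mathbb E\min_{Y\in\mathcal Y}\|(A(g)-Y)S\|_F^2.$$

Let $\nu=c\sqrt\alpha$. Apply Lemma 3, with $M=m^2$ and $u=m^2\ln(3/\nu)+\ln(4/\delta)$, to the sets $K_S$ for $S$ in a $\nu$-net of the sphere $\|S\|_F=1$. The net can be taken of size at most $(3/\nu)^{m^2}$. So (7) and all these conclusions hold with probability at least $1-\delta/2$.

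Now let $A$ satisfy (5). By (8), $\sigma(A)\le1.02$. The map $Tz=A(z)S$ has $\|T\|_F\le\sigma(A)$ and sends every $\zeta^j$ into $K_S$. Hence $D(S)\le C\nu$ on the net. Also $|D(S)-D(S')|\le(\sigma(A)+1)\|S-S'\|_F$. With $c$ small enough, it follows that

$$D(S)^2\le\beta:=\alpha/5000\quad\text{whenever }\|S\|_F=1.\tag{11}$$

Next we make the choice of $Y$ independent of $S$. For a Borel map $Y:\mathbb R^d\to\mathcal Y$, write $W=A-Y$. Let $\mathcal D$ be the set of symmetric matrices $B$ such that $B\succeq\mathbb E\,W(g)^TW(g)$ for some such map. This set is convex, because $W\mapsto|Wv|^2$ is convex for each $v$.

Suppose that $2\beta I\notin\mathcal D$. Separation gives a nonzero symmetric $R$ with $\mathrm{tr}(RB)\ge2\beta\,\mathrm{tr}R$ on $\mathcal D$. Since $\mathcal D$ is closed under adding positive semidefinite matrices, $R\succeq0$, and we normalize $\mathrm{tr}R=1$. Then $\mathbb E\|W(g)R^{1/2}\|_F^2\ge2\beta$ for every map $Y$. Choosing $Y(z)$ optimally from a fine finite net of $\mathcal Y$ contradicts (11).

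So some map $Y$ has $\mathbb E\,W(g)^TW(g)\preceq2\beta I$. Let $\Pi(z)$ be the spectral projector of $W(z)^TW(z)$ for the eigenvalues above $1/2500$. Then $\Pi\preceq2500\,W^TW$ and $\|W(I-\Pi)\|\le0.02$, which give (3). ∎

**Proof of Theorem 3.** We bound the median and the Lipschitz constant of $\|A(\cdot)\|$, for all pencils satisfying (5).

*The median.* We claim that, with probability at least $1-\delta/2$, all these pencils satisfy

$$\mathrm{Prob}\{\|A(g)\|\le0.795s\}\ge1/2.\tag{12}$$

If $s\ge2\sqrt{\ln(4m)}$, this follows from (2) and (8), without the last term of (10).

Otherwise put $t=\lfloor0.15s^2\rfloor$ and $\alpha=(4m^{1/t})^{-25/9}$. Since $s\ge5$, we have $t\ge0.1125s^2$, and so

$$\alpha^{-1}\ln(1/\alpha)\le C\alpha^{-1.01}\le Cm^{25/s^2}.$$

Thus Proposition 1 applies. Theorem 1 gives $\mathrm{Prob}\{\|A(g)\|\ge2.04\sqrt t\}\le2^{-t}$, and $2.04\sqrt t\le0.795s$. This proves (12).

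*The Lipschitz constant.* Put $y=\sqrt{2\ln(2/\varepsilon)}$, $q=y/(0.205s)$ and $p=\mathrm{Prob}\{G\ge q\}$. By [4], a sample of size $Cp^{-1}(d\ln(1/p)+\ln(1/\delta))$ meets every half-space of measure at least $p$, with probability at least $1-\delta/2$. The first term of (10) provides this many points, because

$$p^{-1}\ln(1/p)\le Ce^{0.52q^2}\le C\varepsilon^{-25/s^2}.$$

On this event, a linear form that is at most $1$ on the sample has norm at most $1/q$. Applying this to the forms $v^TA(\cdot)v$ with $|v|=1$ gives $\|A(z)\|\le|z|/q$.

*Conclusion.* By (12) and Gaussian isoperimetry [6], $q(\|A(g)\|-0.795s)$ is stochastically dominated by $\max\{G,0\}$. Majorization gives

$$\mathbb E\exp\{yq(\|A(\xi)\|-0.795s)\}\le2e^{y^2/2}.$$

Markov's inequality now yields $\mathrm{Prob}\{\|A(\xi)\|>s\}\le2e^{-y^2/2}=\varepsilon$, which is (6). ∎

### 3.4 Lower bounds

Let $\mathbf P=\bar{\mathbf F}=N(0,I_d)$ and $A_0(x)=I$. Let the decision $x=(A_1,\dots,A_d)$ range over all tuples of symmetric matrices with $\|A_i\|\le1$. This instance satisfies all assumptions of [14, Theorem 11].

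**Theorem 4.** *In this instance, let $s\ge1$ and $\varepsilon\le1/4$.*

(i) *Suppose that $r=\min\{m-1,\lfloor d/2\rfloor\}\ge9$ and $N\le c\,rd/(s^4\ln^2d)$. Then $X_N^+\not\subset X_\varepsilon$ with probability at least $1/2$.*

(ii) *Suppose that $4\le\ln(m/\varepsilon)\le d/128$ and $N\le\frac d{128}(m/\varepsilon)^{1/(128s^2)}$. Then $X_N^\pm\not\subset X_\varepsilon$ with probability at least $1/2$.*

The construction for (i) stores the sample in a sum of outer products, as in associative memories [12]. It was suggested by sum-of-squares lower bounds such as [10]. Part (ii) uses Šidák's inequality in the manner of Gluskin [11].

**Proof.** (i) If $N<d$, take a unit vector $e$ orthogonal to the sample and $A(z)=\mathrm{Diag}(e^Tz,-e^Tz,0,\dots,0)$. Its violation probability is $\mathrm{Prob}\{|G|>1\}>1/4$. So assume $d\le N\le d^2$. With $c$ small, $d$ then exceeds any prescribed absolute constant.

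Put $d'=d-r$ and split $\zeta^j=(y^j,z^j)\in\mathbb R^r\times\mathbb R^{d'}$. Define the following pencil, padded with zeros to size $m$:

$$A(y,z)=-\begin{bmatrix}0&3y^T/\sqrt r\\3y/\sqrt r&B(z)\end{bmatrix},\qquad B(z)=\frac{36s}{rd'}\sum_{k=1}^N(z^Tz^k)\,y^k(y^k)^T.$$

By the Schur complement lemma, $A(y,z)\preceq I$ is equivalent to

$$I+B(z)\succeq9yy^T/r.\tag{13}$$

Standard normal estimates show that, with probability at least $0.9$,

$$d'/4\le|z^j|^2\le4d',\quad|y^j|^2\le Cr\ln d\quad(j\le N),\qquad\Big\|\sum_ky^k(y^k)^T\Big\|\le CN.$$

On this event, the term $k=j$ of $B(sz^j)$ dominates $9s^2y^j(y^j)^T/r$. Given $z^j$ and all the $y^k$, the remaining terms form a normal matrix series as in (2), with

$$\sigma^2\le Cs^4N\ln d/(rd)\le Cc/\ln d.$$

For small $c$, its norm exceeds $1$ with probability at most $d^{-3}$. The same bound applies to each of the $d'$ coefficient matrices of $B$. The other coefficients of $A$ have norm $3/\sqrt r\le1$. By a union bound, with probability at least $1/2$ the pencil belongs to $X$ and satisfies (13) at every scenario.

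For a new perturbation $(y,z)$, inequality (13) fails if $|y|^2>r/9$ and $y^TB(z)y\le0$. The first event has probability greater than $1/2$. Given $y$, the second has probability at least $1/2$ by symmetry. So the violation probability exceeds $1/4$.

(ii) With probability at least $1-Ne^{-d/2}\ge1/2$, all scenarios satisfy $|\eta^j|\le2s\sqrt d$. We use no other property of them. Put $L=\ln(m/\varepsilon)$ and $q=\sqrt L/2\ge1$. We construct unit vectors $e_1,\dots,e_m$ with

$$|e_k^T\eta^j|\le q\ \text{ for all }k,j,\qquad e_k^Te_l\le1/2\ \text{ for }k\ne l.\tag{14}$$

Suppose first that $N>d/2$, which forces $L\ge64s^2$. Let $h\sim N(0,I_d/d)$. Each slab $|h^T\eta^j|\le q/2$ has probability at least $1-p$, where $p=e^{-L/(128s^2)}\le e^{-1/2}$. By Šidák's inequality [15], their intersection has probability at least

$$(1-p)^N\ge e^{-2Np}\ge e^{-d/64}.$$

Suppose that $e_1,\dots,e_k$ have been chosen, with $k<m$. The probability that $|h|<1/2$, or that $h^Te_l>1/4$ for some $l\le k$, is at most $me^{-d/32}<e^{-d/64}$. So some $h$ in the intersection avoids these events, and we take $e_{k+1}=h/|h|$.

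If $N\le d/2$, make the same selection in the orthogonal complement of the scenarios. There the slabs impose no restriction, and the excluded events have probability at most $me^{-d/64}<1$.

By (14), the pencil $q^{-1}\mathrm{Diag}(e_1^Tz,\dots,e_m^Tz)$ belongs to $X_N^\pm$. Slepian's inequality shows that $\max_ke_k^T\xi$ stochastically dominates $\max_k(G_0+G_k)/\sqrt2$, where the $G_k$ are independent standard normal variables. For $L\ge4$ we have $\mathrm{Prob}\{G>\sqrt2q\}\ge4e^{-L}=4\varepsilon/m$. The violation probability is therefore at least $\frac12(1-e^{-4\varepsilon})>\varepsilon$. ∎

**Concluding remarks.** In the range of Theorem 4(ii), and for fixed $\delta$ and $s\ge5$, the worst-case number of reflected normal scenarios is of order $d(m/\varepsilon)^{\Theta(1/s^2)}$ whenever $m^2\le d\varepsilon^{-25/s^2}$ or $s\ge2\sqrt{\ln(4m)}$. This includes all $d\ge m^2$. Outside these cases we do not know whether the last term of (10) is needed. When $\varepsilon$ is much larger than $1/m$ and $d<m^{25/s^2}$, bound (1) can still be the smaller one. We have not optimized the constants.

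## Appendix: proof of Lemma 3

We replace the sample by a fresh normal vector one block of singular directions at a time, starting with the smallest singular values. Blocks already replaced enter only through a translation in $\mathbb R^M$, so their parameters need not be counted.

**Step 1: nested nets.** Let $r=\min\{d,M\}$ and write $T=\sum_{i\le r}\tau_iu_iv_i^T$, with $\tau_1\ge\tau_2\ge\cdots$.

Round the entries of $V=[v_1,\dots,v_r]$ independently and without bias to neighboring points of $(c\nu/\sqrt d)\mathbb Z$. The error matrix $E$ has independent centered entries bounded by $c\nu/\sqrt d$. By [20, Theorem 4.4.5], for small $c$ some rounding has $\|E\|\le\kappa:=\nu/10$. Each rounded column $\hat v_i$ has norm at most $2$, so by a volume comparison it takes at most $(C/\nu)^d$ values.

Apply Gram–Schmidt to $\hat v_1,\dots,\hat v_r$, obtaining $\bar v_1,\dots,\bar v_r$. A unit vector in the span of $\hat v_1,\dots,\hat v_{i-1}$ has the form $(V+E)p$, with $p_i=0$ and $|p|\le2$. Its inner product with $v_i$ is thus at most $2\kappa$. Hence the $i$th Gram–Schmidt residual is within $3\kappa$ of $v_i$, and $|\bar v_i-v_i|\le6\kappa\le\nu$.

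Construct orthonormal $\bar u_i$ in the same way, and round $\tau_i$ down to a multiple $\bar\tau_i$ of $\nu/i$. Then $\bar T=\sum_i\bar\tau_i\bar u_i\bar v_i^T$ satisfies

$$\|T-\bar T\|_F\le6\nu.\tag{15}$$

For $0\le l\le J:=\lfloor\log_2r\rfloor$, call $(\bar\tau_i,\bar u_i,\bar v_i)_{i<2^{l+1}}$ the *data of level $l$*. They depend only on the rounded quantities with $i<2^{l+1}$. As $T$ varies, they therefore take at most $\exp\{C2^l(d+M)\ln(1/\nu)\}$ values.

Let $T_l$ be the part of $\bar T$ with $2^l\le i<2^{l+1}$, and put $\rho_l=\|T_l\|\le\tau_{2^l}$. Monotonicity of the $\tau_i$ gives

$$\sum_l2^l\rho_l^2\le2\|T\|_F^2\le8.\tag{16}$$

We write $T_{<l}$, $T_{\ge l}$ and so on for the corresponding sums of blocks.

**Step 2: one block.** Let $Q_l$ be the projector onto the span of the $\bar u_i$ with $i<2^l$, and define

$$f_l(y)=\min_{k\in K}\Big\{|Q_l(y-k)|^2+\tfrac12|(I-Q_l)(y-k)|^2\Big\}.$$

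Each $\sqrt{f_l}$ is 1-Lipschitz. Moreover, $f_0=\frac12\mathrm{dist}^2(\cdot,K)$ and $f_{J+1}\le\mathrm{dist}^2(\cdot,K)$. The range of $T_l$ lies in that of $Q_{l+1}-Q_l$. The inequality $\frac12|p+p'|^2\le|p|^2+|p'|^2$ therefore gives

$$f_l(y+T_lz)\le f_{l+1}(y+T_lz')+\rho_l^2|z-z'|^2.\tag{17}$$

We use Talagrand's transportation inequality [17] in the dual form of Bobkov and Götze [5]: if $\phi(g)$ is integrable and $\phi(z)\le\psi(z')+\frac12|z-z'|^2$ for all $z,z'$, then $\mathbb Ee^{-\psi(g)}\le e^{-\mathbb E\phi(g)}$.

Fix the data of level $l$ and a vector $w\in\mathbb R^M$. Define nonnegative $U_l,V_l$ by

$$U_l(w)^2=\mathbb E_N\mathbb E_gf_l(T_{<l}\zeta+T_lg+w),\qquad V_l(w)^2=\mathbb E_Nf_{l+1}(T_{\le l}\zeta+w).$$

The vectors $T_{<l}\zeta^j$ and $T_l\zeta^j$ are independent. Condition on the former, divide (17) by $2\rho_l^2$, and apply the transportation inequality for each $j$. We obtain $\mathbb E\exp\{N(U_l^2-V_l^2)/(2\rho_l^2)\}\le1$, and hence

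$$\mathrm{Prob}\{U_l(w)^2>V_l(w)^2+2\rho_l^2\lambda/N\}\le e^{-\lambda}.\tag{18}$$

If $\rho_l=0$, then (18) is immediate from (17).

Let $w$ range over the lattice $\Lambda_l=\nu2^{-l}M^{-1/2}\mathbb Z^M$, for which

$$\sum_{w\in\Lambda_l}e^{-M|w|^2}\le(1+\sqrt\pi\,2^l/\nu)^M.$$

Use (18) with $\lambda=\lambda_l+M|w|^2$, where $\lambda_l=C2^l((d+M)\ln(1/\nu)+u)$. The failure probabilities, summed over all levels, data and lattice points, total at most $\sum_le^{-2^{l+1}u}\le e^{-u}$. From now on we exclude these failures.

Every $w$ is within $\nu_l=\nu2^{-l-1}$ of $\Lambda_l$, and $U_l,V_l$ are 1-Lipschitz. So for all data and all $w\in\mathbb R^M$,

$$U_l(w)\le2\nu_l+\Big[V_l(w)^2+\frac{2\rho_l^2}{N}\big(\lambda_l+M+2M|w|^2\big)\Big]^{1/2}.\tag{19}$$

**Step 3: summation.** Put

$$h_l=\big(\mathbb E_N\mathbb E_gf_l(T_{<l}\zeta+T_{\ge l}g)\big)^{1/2}.$$

In (19), substitute $w=T_{>l}g'$ with an independent standard normal $g'$. The blocks act on orthogonal subspaces, so $\mathbb E_{g'}U_l(w)^2=h_l^2$ and $\mathbb E_{g'}V_l(w)^2=h_{l+1}^2$. Also $\mathbb E|w|^2\le4$. Minkowski's inequality gives

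$$h_l\le2\nu_l+(h_{l+1}^2+e_l)^{1/2},\qquad e_l=2\rho_l^2(\lambda_l+9M)/N.$$

The function $h\mapsto(h^2+e)^{1/2}$ is increasing and 1-Lipschitz on $[0,\infty)$. Iteration therefore yields

$$h_0\le2\nu+\Big(h_{J+1}^2+\sum_le_l\Big)^{1/2}.$$

By (16), $\sum_le_l\le C((d+M)\ln(1/\nu)+u)/N$. Since

$$h_0^2=\tfrac12\mathbb E\,\mathrm{dist}^2(\bar Tg,K),\qquad h_{J+1}^2\le\mathbb E_N\mathrm{dist}^2(\bar T\zeta,K),$$

the required inequality holds for $\bar T$. Finally, (7) and (15) bound both $\mathbb E|(T-\bar T)g|^2$ and $\mathbb E_N|(T-\bar T)\zeta|^2$ by $72\nu^2$. This transfers the inequality to $T$. ∎

## References

1. R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels", *IEEE Trans. Inform. Theory* **48** (2002).
2. A.S. Bandeira, M.T. Boedihardjo and R. van Handel, "Matrix concentration inequalities and free probability", *Invent. Math.* **234** (2023).
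3. A. Ben-Tal and A. Nemirovski, "On safe tractable approximations of chance-constrained linear matrix inequalities", *Math. Oper. Res.* **34** (2009).
4. A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension", *J. ACM* **36** (1989).
5. S.G. Bobkov and F. Götze, "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities", *J. Funct. Anal.* **163** (1999).
6. C. Borell, "The Brunn–Minkowski inequality in Gauss space", *Invent. Math.* **30** (1975).
7. M.C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs", *SIAM J. Optim.* **19** (2008).
8. M. Chamanbaz, F. Dabbene, R. Tempo, V. Venkataramanan and Q.-G. Wang, "A statistical learning theory approach for uncertain linear and bilinear matrix inequalities", arXiv:1305.4952.
9. J. Choi, A. Deo, C. Lagoa and A. Subramanyam, "Decision scaling for rare chance-constrained programs", arXiv:2603.17344.
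10. M. Ghosh, F.G. Jeronimo, C. Jones, A. Potechin and G. Rajendran, "Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes", *Proc. FOCS*, 2020.
11. E.D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces", *Mat. Sb.* **136** (1988).
12. J.J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities", *Proc. Natl. Acad. Sci. USA* **79** (1982).
13. A. Montanari and K. Zhou, "Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks", arXiv:2206.06526.
14. A. Nemirovski and A. Shapiro, "Scenario approximations of chance constraints", in *Probabilistic and Randomized Methods for Design under Uncertainty*, Springer, 2006.
15. Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions", *J. Amer. Statist. Assoc.* **62** (1967).
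16. A.M.-C. So, "Moment inequalities for sums of random matrices and their applications in optimization", *Math. Program.* **130** (2011).
17. M. Talagrand, "Transportation cost for Gaussian and other product measures", *Geom. Funct. Anal.* **6** (1996).
18. J.A. Tropp, "User-friendly tail bounds for sums of random matrices", *Found. Comput. Math.* **12** (2012).
19. R. van Handel, "On the subgaussian comparison theorem", arXiv:2512.18588.
20. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
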